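# A multiplier-free proof of the set-consistency of Gaussian SVDD

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article gives a short proof of the theorem of Aubin-Frankowski and Petit on the set-consistency of Support Vector Data Description (SVDD) with Gaussian kernels. Both parts of the theorem, with their original constants, follow from one displacement of the center of the enclosing ball. The proof needs no Lagrange multipliers and no formula for the center or the radius. The same displacement also gives an error bound that is independent of the number of samples.**

## I. Introduction

Kernel methods can describe a dynamical system whose input is unknown. The trajectories of such a system obey a differential inclusion $q'(t)\in F(q(t))$, so the recorded pairs $(q,q')$ lie in the graph $K$ of $F$. Aubin-Frankowski and Petit [1] proposed to estimate $K$ from these pairs with the SVDD algorithm of Tax and Duin [2].

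Their main theorem [1, Proposition 1] concerns the Gaussian kernel. It states that the estimate lies in any prescribed neighborhood of the data once the bandwidth is small, and in one fixed neighborhood for all bandwidths. Related consistency results are known for density level sets estimated by one-class support vector machines [3] and for spectral estimators of a support [4]. Those results assume random samples, whereas the theorem of [1] holds for every finite dataset.

The only earlier proof of which we are aware is that of [1]. It first describes the optimal ball through the Karush–Kuhn–Tucker (KKT) conditions, as is customary for SVDD ([2], [5]), and then estimates sums weighted by the multipliers.

The proof below skips this description. It uses only the fact that the center of a smallest ball cannot be moved closer to all of its contact points at once. That principle is classical, and underlies for instance the half-space lemma used for core-sets [6]. What is new here is the direction of the move, which points from the test point to the *unweighted mean of the contact points*.

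Section II defines the estimate. Section III proves the theorem (Proposition 1), compares the two proofs, and removes the dependence on the number of samples. Section IV draws a consequence for mode detection.

## II. Approximating a finite set with SVDD

### A. Notations

We write $|\cdot|$ for the Euclidean norm of $\mathbb{R}^d$, $B_{\mathbb{R}^d}(x,r)$ for its closed balls, and $\#T$ for the cardinality of a set $T$. The dataset $X_N\subset\mathbb{R}^d$ consists of $N\ge 1$ distinct points, and $D$ is its diameter.

For $\sigma>0$, the Gaussian kernel is

$$k(x,y)\triangleq \exp\left(-|x-y|^2/(2\sigma^2)\right).$$

Its reproducing kernel Hilbert space [7] is denoted by $\mathcal{H}_\sigma$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. By definition, this space of real functions contains each $k_x\triangleq k(x,\cdot)$, and $(g,k_x)=g(x)$ for all $g\in\mathcal{H}_\sigma$. Since $k(x,x)=1$,

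$$\|k_x-g\|^2=1-2g(x)+\|g\|^2. \tag{1}$$

### B. The SVDD algorithm

SVDD selects the smallest ball of $\mathcal{H}_\sigma$ that contains every $k_y$ with $y\in X_N$. Its center $f$ and radius $R$ are thus defined by¹

$$R=\max_{y\in X_N}\|k_y-f\|=\min_{g\in\mathcal{H}_\sigma}\ \max_{y\in X_N}\|k_y-g\|. \tag{2}$$

The estimate and the set of *contact points* are

$$K_\sigma^{SVDD}\triangleq\{x\in\mathbb{R}^d : \|k_x-f\|\le R\},\qquad S\triangleq\{y\in X_N : \|k_y-f\|=R\}.$$

By (2), $\emptyset\ne S\subset X_N\subset K_\sigma^{SVDD}$.

¹ Problem (2) is well posed for the usual reasons. Projecting $g$ onto the span of the $k_y$ increases none of the distances, and on this finite-dimensional space the cost is continuous and coercive. The midpoint of two distinct minimizers would have a smaller cost, by the parallelogram law.

## III. Guarantees on the estimated set

### A. Main results

The theorem needs only the case $T=S$ of the following lemma. Other subsets are used in §III-B.

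**Lemma 1** (Comparison with the mean of contact points)**.** *Let $x\in K_\sigma^{SVDD}$ and $\emptyset\ne T\subset S$. Then some $y\in S$ satisfies*

$$k(x,y)\ \ge\ \frac{1}{\#T}\sum_{s\in T}k(s,y). \tag{3}$$

*Proof.* Suppose not. Then the function

$$h\triangleq\frac{1}{\#T}\sum_{s\in T}(k_s-k_x)$$

is strictly positive on $S$. For $s\in T$ we have $\|k_x-f\|\le R=\|k_s-f\|$, so $f(s)\le f(x)$ by (1). Averaging over $s$ gives $(f,h)\le0$. Hence, for $t>0$ and $y\in X_N$, expanding the square yields

$$\|k_y-(f+th)\|^2\ \le\ \|k_y-f\|^2-2t\,h(y)+t^2\|h\|^2 .$$

For all small $t>0$ the right-hand side is strictly less than $R^2$: if $y\in S$ because $h(y)>0$, and if $y\notin S$ because $\|k_y-f\|<R$. As $X_N$ is finite, one $t$ serves for all $y$. The center $f+th$ then contradicts (2). □

**Proposition 1** (Main result: set-consistency of Gaussian SVDD [1])**.** *For every $\sigma>0$,*

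$$K_\sigma^{SVDD}\subset X_N+B_{\mathbb{R}^d}\left(0,\ \min\{\sigma\sqrt{2\ln N},\,D\}\right). \tag{4}$$

*In particular:*

*i) for every $\epsilon>0$ there is $\sigma_0>0$ such that $K_\sigma^{SVDD}\subset X_N+B_{\mathbb{R}^d}(0,\epsilon)$ for all $0<\sigma\le\sigma_0$;*

*ii) there is $M>0$ such that $K_\sigma^{SVDD}\subset X_N+B_{\mathbb{R}^d}(0,M)$ for all $\sigma>0$.*

*Proof.* Let $x\in K_\sigma^{SVDD}$, and take $y$ from Lemma 1 with $T=S$. The mean in (3) has at most $N$ terms. The term $s=y$ equals $1$, and every term is at least $e^{-D^2/(2\sigma^2)}>0$. Therefore

$$e^{-|x-y|^2/(2\sigma^2)}\ \ge\ \max\left\{\frac1N,\ e^{-D^2/(2\sigma^2)}\right\}.$$

Taking logarithms gives (4). For $N\ge2$, choose $\sigma_0=\epsilon/\sqrt{2\ln N}$ and $M=D$. For $N=1$, any positive $\sigma_0$ and $M$ will do. □

These values of $\sigma_0$ and $M$ are those of [1]. Counting only what the theorem requires, the proof given there has four stages:

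1. The KKT conditions give $f=\sum_i\alpha_ik_{x_i}$, with $\alpha$ in the simplex.
2. Complementary slackness gives $R^2=1-\|f\|^2$, and hence the membership test $f(x)\ge\|f\|^2$.
3. Minimizing $\sum_i\alpha_i^2$ over the simplex gives $\|f\|^2\ge1/N$.
4. Parts i) and ii) follow from two separate estimates of $\alpha$-weighted sums.

We keep from [1] the two elementary ways of bounding a kernel sum, by its diagonal and by the diameter. The reading of membership as $f(x)\ge f(s)$ is also standard (see [5]). The multiplier theorem, the expansion of $f$, the formula for $R$ and the bound on $\|f\|$ all disappear. Lemma 1 does not rederive them: it tests the minimality in (2) along one explicit direction, and $f$ is absent from the resulting inequality.

### B. Further results

The threshold $\sigma_0$ above tends to zero as $N$ grows, which is inconvenient when the data fill out a compact set. Averaging over fewer contact points, chosen by the standard packing argument, removes this dependence.

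**Proposition 2** (A bound independent of $N$)**.** *For every $\sigma>0$,*

$$K_\sigma^{SVDD}\subset X_N+B_{\mathbb{R}^d}(0,\rho(\sigma,D)),\quad\text{where}\quad \rho(\sigma,D)\triangleq\sigma\sqrt{1+2d\ln(1+2D/\sigma)}.$$

*Proof.* Let $T$ be a maximal subset of $S$ whose points are at mutual distances greater than $\sigma$. The balls of radius $\sigma/2$ centered on $T$ are disjoint and lie in one ball of radius $D+\sigma/2$. Comparing volumes gives $\#T\le(1+2D/\sigma)^d$.

Let $x\in K_\sigma^{SVDD}$, and take $y\in S$ from Lemma 1. By maximality, $y$ is within distance $\sigma$ of a point of $T$, so (3) gives $k(x,y)\ge e^{-1/2}/\#T$. Thus $|x-y|^2\le\sigma^2(1+2\ln\#T)\le\rho(\sigma,D)^2$. □

This gives a quantitative form to the recovery of compact sets discussed in [1]. Let $d_H$ denote the Hausdorff distance.

**Corollary 1** (Recovery of compact sets)**.** *Let $K\subset\mathbb{R}^d$ be compact and $X_N\subset K$. Then*

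$$d_H(K_\sigma^{SVDD},K)\le\max\{d_H(X_N,K),\ \rho(\sigma,\operatorname{diam}K)\}.$$

*Hence $K_\sigma^{SVDD}$ converges to $K$ whenever $d_H(X_N,K)\to0$ and $\sigma\to0$, whatever their relative rates.*

*Proof.* Every point of $K$ is within $d_H(X_N,K)$ of $X_N\subset K_\sigma^{SVDD}$. By Proposition 2, every point of $K_\sigma^{SVDD}$ is within $\rho(\sigma,D)\le\rho(\sigma,\operatorname{diam}K)$ of $X_N\subset K$. The last quantity tends to $0$ with $\sigma$. □

## IV. Application to mode detection

In [1], each transportation mode $j$ has a graph $K_j$ in the speed-acceleration plane. A recording is declared incompatible with mode $j$ when it leaves the SVDD estimate of $K_j$.

Assume that $K_j$ is compact and contains its training data. By Proposition 2, a single measurement at distance greater than $\rho(\sigma,\operatorname{diam}K_j)$ from $K_j$ rules out mode $j$, whatever the number and location of the training points. This guarantee is one-sided, since a point of $K_j$ outside the training set may also be rejected.

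## V. Conclusion and perspectives

The set-consistency of Gaussian SVDD follows from expanding one square and bounding one mean. Lemma 1 uses no property of the positive definite kernel other than $k(x,x)=1$. For the Laplacian kernel $e^{-\lambda|x-y|}$ with $\lambda>0$, the same proof therefore gives (4) with radius $\min\{(\ln N)/\lambda,\,D\}$. Like the theorem of [1], these results concern SVDD without slack variables. A natural next question is which displacement suits the variant that tolerates outliers.
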